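# An Infeasible-Start Full-Newton Step Algorithm for $P_*(\kappa)$-Horizontal Linear Complementarity Problems in Which the Handicap Costs Only an Additive Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known worst-case iteration bounds for $P_*(\kappa)$-horizontal linear complementarity problems (HLCPs) multiply the required number of digits by a power of $1+\kappa$. We show that this product can be replaced by a sum. Suppose that the problem has a solution dominated by the usual, possibly infeasible, starting point, and let $E$ be the larger of the initial gap and the initial residual norm. In exact arithmetic, our algorithm finds an $\varepsilon$-solution in
$$O\left(\sqrt n\,\log\frac E\varepsilon+n^{3/2}\sqrt{1+\kappa}\,\log^2(2n)\right)$$
full Newton steps. The first term is the classical bound for monotone problems. The second depends on $n$ and $\kappa$ only. The algorithm shrinks a box around a solution, using linear feasibility problems whenever it correctly guesses which variables are negligible. It makes only $O(n)$ wrong guesses in a run of any length.

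**Keywords:** Horizontal linear complementarity problem, infeasible interior-point method, full-Newton step, handicap.

## 1 Introduction

Kojima et al. [1] introduced $P_*(\kappa)$ linear complementarity problems and solved them by interior-point methods (IPMs) in $O((1+\kappa)\sqrt nL)$ iterations, where $L$ is the input length. The least admissible $\kappa$ is called the handicap. For infeasible IPMs, Potra and Sheng [2] obtained $O((1+\kappa)^2nL)$ iterations. Asadi and Mansouri [3] carried the full-Newton step method of Roos [4] over to $P_*(\kappa)$-HLCPs. Their main theorem gives the bound
$$50n(1+4\kappa)^2\log_2\log_2\big(32(1+4\kappa)\big)\log\frac E\varepsilon,\qquad E=\max\{(x^0)^Ts^0,\|r^0\|\}.$$
Lee and Yun [5] prove the bound $O((1+\kappa)^2n\log(E/\varepsilon))$ for a large family of search directions, and report it as the best known order for methods of this type.

The closest recent work is by Ma, Végh and Vladu [6], who were the first to get below linear dependence on $\kappa$. They solve rational problems with
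$$O\left(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}\,\big(L+\log(2+\kappa)\big)\right)$$
linear systems and $O(\log(2+\kappa))$ linear programs. E.-Nagy and Végh [7] replace $\kappa$ by its best value under row scaling. In all these bounds, the number of digits is multiplied by a function of the handicap. Quadratic convergence results such as [8] do not change this, since they apply only after a threshold that depends on the instance.

In this paper we separate the handicap from the accuracy. Under the hypotheses of [3], the coefficient of $\log(E/\varepsilon)$ becomes $O(\sqrt n)$ for every $\kappa$, at the price of an additive term $O(n^{3/2}\sqrt{1+\kappa}\log^2(2n))$. For integer data and known $\kappa$, an exact solution takes $O(\sqrt nL+n^{3/2}\sqrt{1+\kappa}\log^2(2n))$ steps. The separation matters at high accuracy. We also give a second bound for the same algorithm, which covers low accuracy.

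The algorithm does not follow a single central path. It maintains upper bounds on a solution, and each main iteration lowers one bound in every complementary pair. Several of its ideas have precedents.

- Shrinking coordinate bounds is the mechanism of Chubanov's method [9].
- Guessing and testing an optimal face is used for finite termination by Mehrotra and Ye [10].
- Charging expensive work to variables that stay large goes back to Tardos [11] and to Vavasis and Ye [12].
- Our fixed-accuracy subroutine uses an artificial problem in the spirit of [1]. From [6] we take the idea of measuring Newton steps in a norm adapted to the matrix, although we construct that norm differently.

Section 2 analyzes the feasible full-Newton step. Section 3 presents the subroutines and the algorithm. Section 4 studies one main iteration and counts the wrong guesses. The complexity bounds are derived in Section 5, and Section 6 concludes.

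We use the following notation. Products, quotients, powers, minima, absolute values and inequalities of vectors are componentwise. The all-one vector is $e$, the 2-norm is $\|\cdot\|$, and $t^\pm=\max\{\pm t,0\}$. For $z=(x,s)\in\mathbb R^{2n}$, the index complementary to $j$ is $\bar j=j\pm n$. A *complementary set* contains exactly one index from each pair $\{j,\bar j\}$. Arithmetic is exact, and all constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 The HLCP problem

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the problem is
$$Qx+Rs=b,\qquad (x,s)\ge0,\qquad x^Ts=0.\tag{P}$$
It is a $P_*(\kappa)$-HLCP if $Qu+Rv=0$ implies
$$\sum_i(u_iv_i)^-\le(1+4\kappa)\sum_i(u_iv_i)^+.\tag{1}$$
An *$\varepsilon$-solution* is a pair $(x,s)\ge0$ with $x^Ts\le\varepsilon$ and $\|b-Qx-Rs\|\le\varepsilon$.

By (1), the map $(u,v)\mapsto u+v$ is injective on the kernel of $A=[Q\ R]$, so this kernel has dimension $n$. We call an $n$-dimensional affine subspace of $\mathbb R^{2n}$ a *$P_*(\kappa)$-flat* if its direction space satisfies (1). Thus $\{z:Az=b\}$ is such a flat. A *solution* of a flat is a point of it with $z\ge0$ and $xs=0$. Throughout,
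$$K=\sqrt{2(1+4\kappa)},\qquad \tau=2^{-14}/K.$$

**Lemma 2.1.** *If $z,z'\ge0$ lie in the same $P_*(\kappa)$-flat, then*
$$x^Ts'+s^Tx'\le\tfrac12K^2\,(x^Ts+x'^Ts').$$

*Proof.* Let $(u,v)=z-z'$. Then $(u_iv_i)^+\le x_is_i+x_i's_i'$, so (1) gives $u^Tv\ge-4\kappa(x^Ts+x'^Ts')$. Expanding $u^Tv$ proves the claim. □

### 2.2 Central path

We use the following standard fact [1, 13]. If a $P_*(\kappa)$-flat contains a positive point, then for every $\mu>0$ it contains a positive point with $xs=\mu e$, called the $\mu$-center. Proximity is measured by
$$\delta(z;\mu)=\|xs/\mu-e\|.$$

Let $z>0$ be a point of the flat with $\delta(z;\mu)\le1/3$. Its products $x_is_i$ differ by a factor of at most 2. Hence the space $V$ of scaled directions $(u,v)=(\Delta x/x,\Delta s/s)$ satisfies
$$\sum_i(u_iv_i)^-\le K^2\sum_i(u_iv_i)^+.\tag{2}$$
For any $n$-dimensional space $V$ satisfying (2), each $\xi\in\mathbb R^n$ equals $u+v$ for a unique $(u,v)\in V$. We define the linear map $T$ by $T\xi=u-v$. Then $4uv=\xi^2-(T\xi)^2$.

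**Lemma 2.2.** *If $p\ge0$ and $|\xi|\le p+\frac12|T\xi|$, then $\max\{\|\xi\|,\|T\xi\|\}\le2K\|p\|$.*

*Proof.* We have $4uv\le2p^2-\frac12(T\xi)^2$. Summing and using (2) gives
$$-2(K^2-1)\|p\|^2\le4u^Tv\le2\|p\|^2-\tfrac12\|T\xi\|^2.$$
So $\|T\xi\|\le2K\|p\|$, and then $\|\xi\|\le(1+K)\|p\|$. □

### 2.3 Feasible full-Newton step

A full Newton step replaces $z$ by $z+\Delta z$, where $\Delta z$ is the direction of the flat satisfying $s\Delta x+x\Delta s=\mu e-xs$. We construct a norm in which the second-order term of this step is bounded independently of $\kappa$. The norm is used only in the analysis.

For $0\le a\le\frac12$, let
$$S_a=\{\xi:\ |\xi|\le p+a|T\xi|\ \text{ for some }p\ge0\text{ with }\|p\|\le1/K\},$$
$$D_a=\operatorname{conv}\{(\xi,m):\ \xi\in S_a,\ m\ge|\xi|\}.$$
Both sets increase with $a$. By Lemma 2.2, $\|\xi\|\le2$ and $\|T\xi\|\le2$ on $S_a$. Hence $S_a$ is compact and $D_a$ is closed.

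**Lemma 2.3.** *Let $0\le a<a+\beta\le\frac12$, $(g,m)\in D_a$ and $|h|\le\frac\beta8(Tg)^2$. Then there is $r$ with $|r|\le m$ and $(h+r,\,|h|+m)\in D_{a+\beta}$.*

*Proof.* Write $g=\sum_k\alpha_k\xi^k$ as a convex combination of points of $S_a$ with $m\ge\sum_k\alpha_k|\xi^k|$. Since $(Tg)^2\le\sum_k\alpha_k(T\xi^k)^2$, we can write $h=\sum_k\alpha_kh^k$ with $|h^k|\le\frac\beta8(T\xi^k)^2$ and $|h|=\sum_k\alpha_k|h^k|$. It therefore suffices to treat $g=\xi\in S_a$ and $m=|\xi|$.

Put $w=T\xi$. Split $\xi=p+q$ so that $|p|+|q|=|\xi|$, $\|p\|\le1/K$ and $|q|\le a|w|$. Let $J_i$ be the interval with endpoints $0$ and $w_i$, and define two functions on $\mathbb R$:

- $\psi_i$ is linear on $J_i$ with $\psi_i(0)=0$ and $\psi_i(w_i)=q_i$, and is extended continuously by constants;
- $\varphi_i$ is the distance to $\mathbb R\setminus J_i$.

They are $a$-Lipschitz and 1-Lipschitz, respectively, and both vanish identically if $w_i=0$.

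Choose $\sigma\in\{-1,1\}^n$ with $h=\sigma|h|$. For $I\subseteq\{1,\dots,n\}$ with indicator vector $e_I$, define
$$\Phi(\zeta)=\zeta-\psi(T\zeta)-\beta\sigma e_I\,\varphi(T\zeta).$$
For all $\zeta,\zeta'$ we have
$$|\zeta-\zeta'|\le|\Phi(\zeta)-\Phi(\zeta')|+(a+\beta)|T(\zeta-\zeta')|.\tag{3}$$
Lemma 2.2 gives $\|\zeta-\zeta'\|\le2K\|\Phi(\zeta)-\Phi(\zeta')\|$. Thus $\Phi$ is injective with closed range. Its range is also open, by invariance of domain, so $\Phi$ is bijective.

Note that $\Phi(0)=0$ and $\Phi(\xi)=p$. Let $\zeta(t)=\Phi^{-1}(tp)$ for $0\le t\le1$. By (3) and Lemma 2.2, $\zeta(t)\in S_{a+\beta}$, and $T\zeta(t)$ is a 2-Lipschitz path from $0$ to $w$. The integral of $\varphi_i$ over $J_i$ is $w_i^2/4$, and therefore
$$\int_0^1\varphi(T\zeta(t))\,dt\ge w^2/8.$$
So the vector $f^I=\beta e_I\int_0^1\varphi(T\zeta(t))\,dt$ vanishes outside $I$ and is at least $|h|$ on $I$.

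Now $\zeta(t)=\beta\sigma e_I\varphi(T\zeta(t))+r(t)$, where $r(t)=tp+\psi(T\zeta(t))$ satisfies $|r(t)|\le|\xi|$. Integration gives
$$(\sigma f^I+r^I,\ f^I+|\xi|)\in D_{a+\beta}\quad\text{for some }r^I\text{ with }|r^I|\le|\xi|.\tag{4}$$
For any $c\in\mathbb R^n$, the set $I=\{i:c_i>0\}$ satisfies $c^Tf^I\ge c^T|h|$. By separation, $|h|$ is a convex combination of the vectors $f^I$. The same combination of the points (4) proves the lemma. □

**Lemma 2.4.** *There is a norm $N$ on $\mathbb R^n$ such that $|g|\le|g'|$ implies $N(g)\le N(g')$, and*
$$\tfrac12\max\{\|g\|,\|Tg\|\}\le N(g)\le K\|g\|,\qquad N\big((Tg)^2\big)\le2^9N(g)^2.$$

*Proof.* For $k\ge0$, put $a_k=\frac12(1-2^{-k})$, $\ell_k=2^{k+1}-1$ and
$$G_k=\{c\ge0:\ (g,\ell_kc)\in D_{a_k}\text{ whenever }|g|\le c\}.$$
The set $G_0$ contains every $c\ge0$ with $\|c\|\le1/K$.

Let $c\in G_k$ and $|g|\le c$, and put $f=2^{-k-5}(Tg)^2$. We claim that
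$$c'=(f+\ell_kc)/\ell_{k+1}\in G_{k+1}.$$
Given $|g'|\le c'$, write $\ell_{k+1}g'=h+g''$ with $|h|\le f$ and $|g''|\le\ell_kc$. Lemma 2.3, with $\beta=2^{-k-2}$, gives $r$ such that $|r|\le\ell_kc$ and $(h+r,f+\ell_kc)\in D_{a_{k+1}}$. Since $c\in G_k$, also $((g''-r)/(2\ell_k),\ell_kc)\in D_{a_k}$. Combine these two points with the weights $1/\ell_{k+1}$ and $2\ell_k/\ell_{k+1}$, which sum to one. The first component is $g'$ and the second is at most $\ell_{k+1}c'$. This proves the claim. Moreover,
$$\big(T(4^{-k}g)\big)^2\le16^{-k}\,2^{k+5}\ell_{k+1}c'\le2^9\cdot4^{-k-1}c'.\tag{5}$$

Let $U$ be the closed convex hull of all vectors $4^{-k}g$ with $k\ge0$ and $|g|\le c$ for some $c\in G_k$. This set is invariant under coordinate sign changes, contains the Euclidean ball of radius $1/K$, and lies in $\operatorname{conv}S_{1/2}$. Its gauge $N$ is therefore a monotone norm satisfying the first two inequalities. The function $g\mapsto N((Tg)^2)$ is convex, and by (5) it is at most $2^9$ on the generators of $U$. This gives the last inequality. □

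**Lemma 2.5.** *Let $z>0$ lie in a $P_*(\kappa)$-flat, with $\delta(z;\mu)\le3\tau$. Then successive full Newton steps stay positive and reach $\delta\le\tau$ after at most $\log_2\log_2(64K)$ steps.*

*Proof.* Take $V$, $T$ and $N$ at the point $z$. Parametrize the flat by $\xi=u+v$, through the points $(x(e+u),s(e+v))$ with $(u,v)\in V$. The product vector of such a point is $\mu e+xs\,F(\xi)$, where
$$F(\xi)=e-\frac{\mu e}{xs}+\xi+B(\xi,\xi),\qquad B(\xi,\xi')=\tfrac14\big(\xi\xi'-(T\xi)(T\xi')\big).$$
The full Newton steps are the Newton iterates $\xi^k$ for $F$, starting from $\xi^0=0$.

If $N(\xi)=N(\xi')=1$, then $|\xi\xi'|\le2|\xi'|$ and $|(T\xi)(T\xi')|\le\frac12((T\xi)^2+(T\xi')^2)$. By Lemma 2.4 and homogeneity, $N(B(\xi,\xi'))\le2^8N(\xi)N(\xi')$ for all $\xi,\xi'$.

Put $f_k=N(F(\xi^k))$, so that $f_0\le3K\tau/(1-3\tau)\le2^{-12}$. If $N(\xi^k)\le2^{-10}$, then $F'(\xi^k)$ differs from the identity by at most $1/2$ in the operator norm induced by $N$. The step $\Delta=\xi^{k+1}-\xi^k$ then satisfies $N(\Delta)\le2f_k$, and $f_{k+1}=N(B(\Delta,\Delta))\le2^{10}f_k^2$. By induction,
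$$f_k\le2^{-10}\,4^{-2^k},\qquad N(\xi^k)\le2\sum_{j<k}f_j\le2^{-10}.$$
Hence $\|u\|,\|v\|\le2^{-9}$ at every iterate, which gives positivity. The proximity after $k$ steps is at most $\frac43\cdot2f_k\le2^{-8}4^{-2^k}$. This is at most $\tau$ once $2^{k+1}\ge\log_2(64K)$. □

## 3 Infeasible full-Newton step algorithm

### 3.1 The artificial problem

Let $\mathcal A$ be a $P_*(\kappa)$-flat and $0<\eta\le1$. An *$\eta$-point* of $\mathcal A$ is a point $z\in\mathcal A$ with
$$\|\min\{x,s\}\|_\infty\le\eta,\qquad z\le3e.$$
It may have slightly negative entries. To compute one, consider the flat in $\mathbb R^{6n}$ parametrized by $(u,v)\in\mathcal A$ and $w,w'\in\mathbb R^n$ through
$$x=u+w-w',\quad s=v+w-w',\quad y=2e-u-v,\quad y'=2e+u+v.\tag{6}$$
Its complementary pairs are $(x,s)$, $(w,y)$ and $(w',y')$.

For a direction of this flat, the three products belonging to index $i$ add up to $\Delta u_i\Delta v_i+(\Delta w_i-\Delta w_i')^2$. Condition (1) says that the values of $t+4\kappa t^+$ at the products have a nonnegative sum. This function of $t$ is nondecreasing and subadditive, so (6) is again a $P_*(\kappa)$-flat.

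The flat $\mathcal A$ has a unique point of the form $(q,-q)$. We start from
$$(u,v)=(q,-q),\quad \mu^0=\frac{8n}{\tau^2},\quad w'=\frac{\mu^0}2e,\quad w=w'+\sqrt{q^2+\mu^0e}.\tag{7}$$

> **Algorithm 1. Fixed-accuracy IPM**
>
> **Input:** a $P_*(\kappa)$-flat $\mathcal A$ and $\eta\in(0,1]$.
>
> 1. Form (6) and (7), and set $\mu:=\mu^0$. If $\delta>\tau$, report failure.
> 2. While $\sqrt\mu>\eta/(4nK^2)$: set $\mu:=(1-\tau/\sqrt{3n})\mu$, and take full Newton steps until $\delta\le\tau$.
> 3. Return $(u,v)$ if it is an $\eta$-point. Otherwise report failure.

**Lemma 3.1.** *Algorithm 1 takes $O(K\sqrt n\log(nK/\eta)\log\log(64K))$ Newton steps. It succeeds if $\mathcal A$ has a solution $z^*\le e$.*

*Proof.* The point (7) is positive. An update of $\mu$ raises the proximity to at most $2\tau/(1-\tau)\le3\tau$, so Lemma 2.5 gives the step count.

Suppose that $z^*\le e$ is a solution, so that $x^*+s^*\le e$. Lemma 2.2, applied to the direction $z^*-(q,-q)$, gives $\|x^*-s^*-2q\|\le2K\sqrt n$. Hence $\|q\|^2\le4K^2n\le n\mu^0$, and the initial proximity is
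$$2\sqrt{\|q\|^2+n\mu^0}\,/\mu^0\le\tau.$$
Taking $(u,v)=z^*$ and $w=w'=0$ gives a solution of (6) with $y,y'\ge e$. The last iterate has gap at most $4n\mu$. Lemma 2.1 therefore shows that it satisfies $e^T(w+w')\le2nK^2\mu\le\eta/2$. It also satisfies $0<\min\{x_i,s_i\}\le2\sqrt\mu\le\eta/2$. Thus $|\min\{u_i,v_i\}|\le\eta$. Finally, $u+v\le2e$ implies $u,v\le3e$. □

### 3.2 Linear feasibility steps

Consider an affine subspace of $\mathbb R^{2n}$ together with $m=O(n)$ linear inequalities, among them $z\ge0$. *Solving with tolerance $\eta$* means finding a point of the subspace at which every slack is at least $-\eta$.

**Lemma 3.2.** *Given $\Omega\ge\eta>0$, in $O(\sqrt n\log(2n\Omega/\eta))$ full Newton steps one can either solve such a system with tolerance $\eta$ or report failure. Failure does not occur if the system has an exact solution whose slacks are all at most $\Omega$.*

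*Proof.* The slack vectors form an affine subspace $\mathcal B\subseteq\mathbb R^m$, with direction space $\mathcal L$, and each of them determines $z$. The set $(\mathcal B/\Omega)\times\mathcal L^\perp$ is a $P_*(0)$-flat. A slack vector $p$ with $0\le p\le\Omega e$ gives the solution $(p/\Omega,0)\le e$ of this flat. Apply Algorithm 1 with $\kappa=0$ and accuracy $\eta/\Omega$. □

All Newton systems have order $O(n)$. Setting up a call of Algorithm 1 takes $O(n^3)$ operations, as does one Newton step.

### 3.3 Description of the algorithm

As in [3], we assume that $\rho_p,\rho_d>0$ are given and that (P) has a solution $z^*$ with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. We fix such a solution for the analysis. Put
$$z^0=(\rho_pe,\rho_de),\quad r^0=b-Az^0,\quad E=\max\{(x^0)^Ts^0,\|r^0\|\},\quad \gamma=\frac1{4nK^2}\le\frac18.$$
The algorithm keeps a positive vector $\rho\in\mathbb R^{2n}$ of bounds. We will show that after $t$ main iterations
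$$z^*\le\rho\le z^0,\qquad \rho_j\rho_{\bar j}=\gamma^t\rho_p\rho_d\quad\text{for all }j.\tag{8}$$
Since these products are equal, $\mathcal A_\rho=\{z:A(\rho z)=b\}$ is a $P_*(\kappa)$-flat. It has the solution $z^*/\rho\le e$.

A main iteration first finds a $\gamma^{21}$-point $\hat z$ of $\mathcal A_\rho$, if possible by testing guesses. A *test* of a complementary set $J$ applies Lemma 3.2, with $\Omega=1$ and tolerance $\gamma^{22}$, to
$$z\in\mathcal A_\rho,\qquad0\le z\le e,\qquad z_j\le\gamma^{22}\quad(j\in J).\tag{9}$$
Any point returned by a test is a $\gamma^{21}$-point, because $2\gamma^{22}\le\gamma^{21}$.

The iteration then performs a *reduction step*. Let $y>0$ be the unique vector with
$$y_j-y_{\bar j}=\hat z_j-\hat z_{\bar j},\qquad y_jy_{\bar j}=\gamma^{20}\quad\text{for all }j.$$
This is the smoothing of complementarity used by Chen and Harker [14]. Apply Lemma 3.2, with $\Omega=8\gamma^{-5}$ and tolerance $\gamma^{21}$, to
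$$z\in\mathcal A_\rho+(y-\hat z),\qquad0\le z\le\gamma^{-5}y,\qquad x+s\ge4\gamma^8e.\tag{10}$$
The step outputs the complementary set that selects the smaller entry of the computed point in each pair, with ties broken arbitrarily.

> **Algorithm 2. Infeasible-start algorithm for $P_*(\kappa)$-HLCP**
>
> **Input:** $Q,R,b,\kappa,\rho_p,\rho_d$ and $\varepsilon\in(0,E]$.
>
> Set $\rho:=z^0$, $t:=0$ and $\nu:=\varepsilon/(4E)$. Let $I$ be any complementary set.
>
> **While** $\gamma^t>\nu$ **do**
>
> 1. Test distinct complementary sets $J$ in nondecreasing order of $|J\setminus I|$. Stop at the first success, or after $\lfloor\sqrt K\rfloor$ tests. On success, let $\hat z$ be the point returned.
> 2. If no test succeeded, compute $\hat z$ by Algorithm 1 on $\mathcal A_\rho$ with $\eta=\gamma^{21}$.
> 3. Replace $I$ by the output of the reduction step at $\hat z$.
> 4. Set $\rho_j:=\gamma\rho_j$ for all $j\in I$, and $t:=t+1$.
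>
> Solve $p\in\mathcal A_\rho$, $0\le p\le e$ with tolerance $\nu$, by Lemma 3.2 with $\Omega=1$.
>
> **Return** $\tilde z=(1-\nu)\rho p+\nu z^0$.

Only Step 2 takes Newton steps on a problem that may be nonmonotone.

## 4 Analysis of a main iteration

### 4.1 The reduction step

The next lemma does not require $\hat z$ to be close to $z^*/\rho$. It therefore applies even when a test succeeds for a wrong guess.

**Lemma 4.1.** *Assume (8), and let $\hat z$ be any $\gamma^{21}$-point of $\mathcal A_\rho$. Then the reduction step succeeds, and its output $I$ satisfies $z_j^*\le\gamma\rho_j$ for all $j\in I$.*

*Proof.* Write $\eta=\gamma^{21}$ and $d=y-\hat z$. In each pair, the smaller entry of $y$ is at most $\gamma^{10}$. The larger one is then at most $3+\eta+\gamma^{10}\le4$, so the smaller one is at least $\gamma^{20}/4\ge\eta$. Since
$$d_j=\min\{y_j,y_{\bar j}\}-\min\{\hat z_j,\hat z_{\bar j}\},$$
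we obtain
$$0\le d\le(\gamma^{10}+\eta)e.\tag{11}$$

The flat $\mathcal A_\rho+d$ contains $y>0$. Let $c$ be its $\mu$-center for $\mu=4\gamma^{16}$. By Lemma 2.1,
$$c_jy_{\bar j}\le\tfrac12K^2n(\gamma^{20}+4\gamma^{16})\le4nK^2\gamma^{16}=\gamma^{15}.$$
Hence $c\le\gamma^{-5}y$. Also $c_j+c_{\bar j}\ge2\sqrt\mu=4\gamma^8$. So $c$ solves (10), with slacks at most $8\gamma^{-5}$, and the step succeeds.

Let $z$ be the computed point, and put
$$z'=z+\eta e,\qquad z''=z^*/\rho+d+\eta e.$$
Both are nonnegative points of the flat $\mathcal A_\rho+d+\eta e$. We have $z'\le\gamma^{-5}y+2\eta e\le2\gamma^{-5}y$, so $x'^Ts'\le4n\gamma^{10}$. By (11), $z''$ exceeds the complementary vector $z^*/\rho\le e$ by at most $2\gamma^{10}$ in each entry, so $x''^Ts''\le4n\gamma^{10}$ as well. Lemma 2.1 now gives
$$z'_{\bar j}\,z_j^*/\rho_j\le z'_{\bar j}z_j''\le4nK^2\gamma^{10}=\gamma^9\quad\text{for all }j.$$
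Finally, $x'+s'\ge4\gamma^8e$, so $z'_{\bar j}\ge2\gamma^8$ for $j\in I$. For these indices $z_j^*/\rho_j\le\gamma/2$. □

By Lemmas 3.1 and 4.1 and induction, every main iteration is well defined and preserves (8).

### 4.2 An upper bound for the number of wrong guesses

At the start of a main iteration, call an index $j$ *wrong* if
$$j\in I\quad\text{and}\quad z_j^*/\rho_j>\gamma^{22}.$$
Let $k_t$ be the number of wrong indices at the start of iteration $t$.

**Lemma 4.2.** *One has $\sum_tk_t\le22n$, whatever the number of iterations.*

*Proof.* Only the indices with $z_j^*>0$ can be wrong, and there are at most $n$ of them. Fix one. The ratio $z_j^*/\rho_j$ never decreases, and by (8) it never exceeds 1.

If $j$ is wrong at the start of an iteration $t\ge1$, then $j\in I$, so the preceding iteration multiplied this ratio by $1/\gamma$. At the times when $j$ is wrong, the ratios therefore lie in $(\gamma^{22},1]$ and increase successively by a factor of at least $1/\gamma$. There are at most 22 such times. □

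### 4.3 Cost of an iteration

**Lemma 4.3.** *Iteration $t$ takes $O\big(\sqrt n\log(1/\gamma)+k_tK\sqrt n\log^2(2n)\big)$ Newton steps.*

*Proof.* By Lemma 3.2, a test and a reduction step each cost $O(\sqrt n\log(1/\gamma))$ steps.

Form $J^*$ from $I$ by replacing every wrong index $j$ by $\bar j$. For such $j$ we have $z^*_{\bar j}=0$. Hence $z^*/\rho$ satisfies (9) for $J=J^*$, and a test of $J^*$ succeeds. If $k_t=0$, this is the first test, and we are done.

Let $k_t\ge1$. All the tests together cost
$$O\big(\sqrt{Kn}\,\log(4nK^2)\big)=O\big(K\sqrt n\log(2n)\big).$$
At most $(n+1)^{k_t}$ complementary sets $J$ satisfy $|J\setminus I|\le k_t$. If Step 2 is executed, then $J^*$ was not reached, so $\sqrt K<(n+1)^{k_t}$. Since $1\le k_t\le n$, this implies
$$\log(1/\gamma)=O(k_t\log(2n)),\qquad\log\log(64K)=O(\log(2n)).$$
By Lemma 3.1, Step 2 then costs $O(k_tK\sqrt n\log^2(2n))$. □

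## 5 Complexity analysis

We first check the output. By (8), the last system of Algorithm 2 has the solution $z^*/\rho$. So a point $p\in\mathcal A_\rho$ with $-\nu e\le p\le(1+\nu)e$ is found, in $O(\sqrt n\log(2n/\nu))$ steps. Since $\rho\le z^0$,
$$0<\tilde z\le\rho+\nu z^0,\qquad b-A\tilde z=\nu r^0.$$
Using $\gamma^t\le\nu$, we get $\tilde x_i\tilde s_i\le(\gamma^t+2\nu+\nu^2)\rho_p\rho_d\le4\nu\rho_p\rho_d$. The gap and the residual norm are thus at most $4\nu E=\varepsilon$.

The number of main iterations is at most
$$1+\frac{\log(4E/\varepsilon)}{\log(1/\gamma)}.\tag{12}$$
Sum the bound of Lemma 4.3 over these iterations. The first terms contribute $O(\sqrt n\log(4E/\varepsilon)+\sqrt n\log(1/\gamma))$. By Lemma 4.2, the second terms contribute $O(Kn^{3/2}\log^2(2n))$, and this quantity also absorbs $\sqrt n\log(1/\gamma)$.

Alternatively, Lemmas 3.1 and 3.2 bound the cost of every main iteration by $O(K\sqrt n\log(1/\gamma)\log\log(64K))$, which can be multiplied by (12). We have proved our main result.

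**Theorem 5.1.** *Let (P) be a $P_*(\kappa)$-HLCP that has a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$. Let $E=\max\{(x^0)^Ts^0,\|r^0\|\}$ and $0<\varepsilon\le E$. Then Algorithm 2 finds an $\varepsilon$-solution in*
$$O\left(\sqrt n\,\log\frac E\varepsilon+n^{3/2}\sqrt{1+\kappa}\,\log^2(2n)\right)\tag{13}$$
*full Newton steps, each on a system of order $O(n)$. With $K=\sqrt{2(1+4\kappa)}$, the number of steps is also*
$$O\left(K\sqrt n\,\log\log(64K)\,\log\frac{nKE}\varepsilon\right).\tag{14}$$

For $\varepsilon\le E/2$, the order of (14) never exceeds that of the bound in [3]. The additive term in (13) therefore causes no loss of order at low accuracy.

**Remark 5.2.** The bound (13) can be attained without knowing $\kappa$. Put $\Lambda=\sqrt n\log(E/\varepsilon)$ and $\Psi=n^{3/2}\log^2(2n)$. Run the algorithm with the trial values $\kappa_i=4^i(1+\Lambda/\Psi)^2$ for $i=0,1,\dots$. Abandon a run if it breaks down, exceeds the bound (13) for $\kappa_i$, or does not return an $\varepsilon$-solution. Run $i$ costs $O(2^i(\Lambda+\Psi))$ and succeeds if $\kappa_i\ge\kappa$. The total is $O(\Lambda+\Psi\sqrt{1+\kappa})$.

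**Corollary 5.3.** *Given $\kappa$ and a $P_*(\kappa)$-HLCP with integer data of encoding length $L$, one can find an exact solution, or conclude that none exists, in*
$$O\left(\sqrt n\,L+n^{3/2}\sqrt{1+\kappa}\,\log^2(2n)\right)$$
*Newton steps.*

*Proof.* Suppose that (P) is solvable, and let $z^*$ be a solution of minimal support. The columns of $A$ on this support are independent. By Cramer's rule, the nonzero entries of $z^*$ lie in $[2^{-L},2^L]$.

Run the main loop with $\rho_p=\rho_d=2^L$ until $\gamma^t<2^{-4L}$. By Lemmas 4.2 and 4.3, this stays within the stated bound. By (8), the smaller bound in each pair is now below $2^{-L}$. Hence $z^*$ vanishes on the complementary set $J$ of these indices.

The linear system $Az=b$, $z\ge0$, $z_J=0$ is therefore feasible, and each of its solutions solves (P). It can be solved exactly in $O(\sqrt nL)$ interior-point iterations [15]. If any stage fails or exceeds its bound, then (P) has no solution. □

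## 6 Concluding remarks and further research

For $P_*(\kappa)$-HLCPs with a solution inside the initial box, the worst-case cost per digit is of the same order as the classical cost for monotone problems. The handicap contributes a term that is independent of the accuracy, the right-hand side and the size of the box.

The result is theoretical. The constants are large, and we report no numerical experiments. It also does not give a polynomial-time algorithm for all sufficient problems, since $\kappa$ can be exponential in the input length.

Two questions remain. One is whether Step 2 can be made cheaper when only a few indices are wrong, which would lower the factor $n^{3/2}$. The other is whether $\sqrt{1+\kappa}$ can be improved. For that question, Lemmas 4.1 and 4.2 show that it is enough to compute $\eta$-points faster for $1/\eta$ polynomial in $n$ and $1+\kappa$.
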